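\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\CONGEST}{\mathsf{CONGEST}}

\title{Lower Bounds for Distributed Approximation of\\
Maximum Independent Set, Tight at High Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound how far an $r$-round distributed algorithm can improve on the
$\Delta$-approximation of maximum independent set (MaxIS), where $\Delta$ is
the maximum degree. For every fixed $r\ge1$ and $\Delta\to\infty$, every
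randomized $r$-round $\LOCAL$ algorithm has worst-case approximation ratio at least
\[
(1-o(1))\,\frac{(r-1)!}{2}\cdot\frac{\Delta}{(\log^*\Delta)^{r-1}} .
\]
On unweighted $\Delta$-regular graphs of girth at least $2r+3$, a $\CONGEST$
algorithm attains this ratio in expectation, including the leading constant.
For $r\ge2$, the previous lower bound was $\Omega(\Delta/\log\Delta)$.

We then let $r$ depend on $\Delta$ arbitrarily, and prove a lower bound that is
tight up to an absolute constant factor on graphs of girth at least $2r+3$, with
or without weights. In particular, a ratio of $O(\Delta/\log\Delta)$ requires
$\Omega(\log\Delta/\log\log\Delta)$ rounds, and at high girth this many rounds
achieve it in expectation. Both results follow from determining the largest density
of an independent set that can be computed with radius $r$ on the $\Delta$-regular tree.
\end{abstract}

\section{Introduction}

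We study how the approximation ratio for maximum independent set depends on the
number of communication rounds. The $n$ nodes of a graph exchange messages with
their neighbors in synchronous rounds. Messages are unbounded in the $\LOCAL$
model and have $O(\log n)$ bits in the $\CONGEST$ model. Initially a node knows $n$,
$\Delta$, its own identifier, weight and port numbers, and its private random bits.

Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman~\cite{BCGS} gave a
$\Delta$-approximation for weighted MaxIS. Boppana, Halld\'orsson and
Rawitz~\cite{BHR} showed that, in expectation and without weights, the best ratio in
one round is $(\Delta+1)/2$. They left open what further rounds can do. To our knowledge,
the best lower bound in terms of $\Delta$ for any $r\ge2$ has been
$\Omega(\Delta/\log\Delta)$, which does not distinguish two rounds from
$\Theta(\log_\Delta n)$ rounds. Table~\ref{tab} shows what we prove instead.

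\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\toprule
Rounds $r$ & Previous lower bound & Our lower bound\\
\midrule
$2$ & $\Omega(\Delta/\log\Delta)$ & $(\frac12-o(1))\,\Delta/\log^*\Delta$\\
fixed, $r\ge2$ & $\Omega(\Delta/\log\Delta)$ & $(\frac12-o(1))\,(r-1)!\,\Delta/(\log^*\Delta)^{r-1}$\\
$\log^*\Delta$ & $\Omega(\Delta/\log\Delta)$ & $\Delta/2^{\Theta(\log^*\Delta)}$\\
$\log\log\Delta\le r\le\frac{\log\Delta}{\log\log\Delta}$ & $\Omega(\Delta/\log\Delta)$ & $\Omega(\Delta/(r\log\log\Delta))$\\
\bottomrule
\end{tabular}
\caption{Lower bounds on the ratio of randomized $\LOCAL$ algorithms for MaxIS.
Each of ours is matched in expectation on unweighted $\Delta$-regular graphs of girth at least $2r+3$.}
\label{tab}
\end{table}

\subsection{Our Results, Part I: Densities on the Regular Tree}

Let $\Delta\ge3$. Give each node of the infinite $\Delta$-regular tree $T_\Delta$ an
independent \emph{label}, consisting of a uniform number in $[0,1]$ and a uniformly random
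numbering of its edges.

\begin{definition}
A \emph{rule} $X$ of radius $r$ assigns to each node $v$ a bit $X(v)$ that is a measurable
function of the labels within distance $r$ of $v$, in a way that commutes with the
automorphisms of $T_\Delta$. Its \emph{density} is $\E X(v)$ and its \emph{gain} is
$\Delta\,\E X(v)$. It is \emph{independent} if $X(u)X(v)=0$ almost surely for every edge $uv$.
We write $\alpha_r(\Delta)$ for the supremum of the densities of independent rules of radius $r$.
\end{definition}

Selecting local minima shows that $\alpha_r(\Delta)\ge1/(\Delta+1)$ for $r\ge1$. Put
$\ell_0=\Delta$ and $\ell_{i+1}=\max\{1,\ln\ell_i\}$, and let $\log^*\Delta$ be the least $i$
with $\ell_i=1$.

\paragraph{A constant number of rounds.}
Each round after the first multiplies the best density by a factor of order $\log^*\Delta$.

\begin{theorem}\label{thm:fixed}
For every fixed $r\ge1$, as $\Delta\to\infty$,
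\[
\alpha_r(\Delta)=(1+o(1))\,\frac{(\log^*\Delta)^{r-1}}{(r-1)!\,\Delta}.
\]
\end{theorem}

\paragraph{Any number of rounds.} Define
\[
N_m=\binom{r-1+m}{m},\qquad F(r,\Delta)=\min_{m\ge0}N_m\,\ell_{m+1}.
\]
The first three terms of the minimum are of order $\log\Delta$, $r\log\log\Delta$ and
$r^2\log\log\log\Delta$.

\begin{theorem}\label{thm:all}
For all $r\ge1$ and $\Delta\ge3$ we have $\alpha_r(\Delta)=\Theta(F(r,\Delta)/\Delta)$, with absolute
implied constants.
\end{theorem}

\subsection{Our Results, Part II: Approximation Ratios}

\begin{theorem}\label{thm:approx}
Let $r\ge1$ and $\Delta\ge3$.
\begin{enumerate}
\item[(a)] Let $G$ be an unweighted $\Delta$-regular bipartite graph with girth at least $2r+3$ and
$n\ge\Delta^{20r}$ nodes. Suppose that, for every port numbering and all distinct identifiers from
$[n^3]$, an $r$-round $\LOCAL$ algorithm outputs a $\rho$-approximate independent set of $G$ with
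probability at least $1/2$. Then
\[
\rho\ge\frac{1}{2(\alpha_r(\Delta)+\Delta^{-2})}=\Omega\Big(\frac{\Delta}{F(r,\Delta)}\Big).
\]
\item[(b)] There is an $r$-round algorithm with $O(\log\Delta)$-bit messages that always outputs an
independent set and, on graphs with maximum degree at most $\Delta$ and girth at least $2r+3$, selects
each node with probability $\Omega(F(r,\Delta)/\Delta)$. For fixed $r$, the probability can be made
$(1-o(1))\alpha_r(\Delta)$.
\end{enumerate}
\end{theorem}

Graphs as in (a) exist with $n=\Delta^{O(r)}$: take disjoint copies of the bipartite double cover
of a graph of Erd\H os and Sachs~\cite{ES}. Part (b) gives ratio $O(\Delta/F(r,\Delta))$ in
expectation for arbitrary nonnegative weights. In an unweighted $\Delta$-regular graph the optimum is at most
$n/2$, so for fixed $r$ the two parts agree there up to a factor $1+o(1)$.

Since $F(r,\Delta)=\Theta(\min\{\ell_1,r\ell_2\})$ for $r\ge\ell_2$, the number of rounds needed for
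ratio $O(\Delta/\log\Delta)$ at high girth is $\Theta(\log\Delta/\log\log\Delta)$. This is the
complexity that \cite{BCGS} established for approximate matching. There the lower bound comes from the
very irregular graphs of Kuhn, Moscibroda and Wattenhofer~\cite{KMW}. Here it holds on regular graphs.

\paragraph{Method Outline.}
Reveal the labels around $v$ one layer at a time, and follow the conditional probability that $v$ is
selected. Our main lemma says that, on the scale of the gain, a stretch of layers can separate
$v$ from a neighbor only by a product of two quantities. One is the largest value of this probability
during the stretch. The other is the information still needed to select $v$. The product is
negligible while the probability climbs from $e^{-z}$ to $z^{-2}$. So we place about $\log^*\Delta$
thresholds, spaced like a tower, and classify the selected nodes by the times at which they
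cross them. We bound the gain of each class separately. The binomial coefficient $N_m$ counts the classes
that matter.

The algorithm realizes these classes. It splits the nodes recursively into an early group and a late group.
A late node gives way to all of its early neighbors at once, without waiting to learn whether
they succeed. This wastes an exponential factor in the degree but delays the late group by only
one round.

\subsection{Related Work}

Kawarabayashi, Khoury, Schild and Schwartzman~\cite{KKSS} obtain a $(1+\eps)\Delta$-approximation for
weighted MaxIS with high probability in $\mathrm{poly}(\log\log n)/\eps$ rounds. In terms of $n$, the
best ratio in $r$ rounds is $n^{\Theta(1/r)}$~\cite{BHKK}. The $\Omega(\Delta/\log\Delta)$ lower
bound~\cite{Alon,GHLMS,BHR} compares bipartite graphs with graphs of high girth and small independence
number, such as those of Bollob\'as~\cite{Bol}. That comparison cannot give more, because
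$\sup_r\alpha_r(\Delta)=(1+o(1))\ln\Delta/\Delta$ by the results of Lauer and Wormald~\cite{LW} and of Rahman and
Vir\'ag~\cite{RV}. See Cs\'oka and Harangi~\cite{CH} for recent work on unbounded radius.

The closest earlier work is in two papers of Khoury and Schild. In~\cite{KS25} they give a two-round
algorithm that selects each node of a $\Delta$-regular triangle-free graph with probability at least
$\log^*\Delta/(10^4\Delta)$. The idea of groups whose sizes grow like a tower, each giving way to the smaller
ones, is theirs. Our algorithm nests that idea, and combines it with the usual removal of the neighbors of
selected nodes~\cite{Luby,LW}. Theorem~\ref{thm:fixed} shows that their $\log^*\Delta$ is optimal for two rounds.

In~\cite{KS26} they prove an $\Omega(\log n/\log\log n)$ lower bound for maximal independent set. They
place cliques on a $D$-regular tree and show that a clique is occupied with probability $O(r\log D/D)$.
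Their proof averages over outer layers, gives each branch a $1/D$ share of the entropy, and charges
outputs to individual layers. These ingredients appear in our proof too, and entropy inequalities on trees have a
longer history~\cite{BGH}. We must, however, go below $\log\Delta/\Delta$, and for this we need
the product bound of Lemma~\ref{lem:corr}. Its proof factors a probability into the contributions
of two sides, a device familiar from the compression of communication protocols~\cite{BBCR}.

\section{Limits of $r$-Round Algorithms}\label{sec:lower}

Subsection~\ref{sec:corr} presents the correlation lemma, and Subsection~\ref{sec:types} applies it to the
classes of an independent rule. Subsection~\ref{sec:sharp} deduces the upper bound of
Theorem~\ref{thm:fixed}. The upper bound of Theorem~\ref{thm:all} is in Appendix~\ref{app:allupper}.

\subsection{A correlation lemma}\label{sec:corr}

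Let $X$ be a rule of radius $r$ and density $\mu>0$, and fix an edge $uv$. Let $\B_j(v)$ be the
$\sigma$-field of the labels within distance $j$ of $v$, and let $\C_j$ be generated by $\B_j(u)$ and
$\B_j(v)$. Then $\B_j(v)\subseteq\C_j\subseteq\B_{j+1}(v)$. Define
\[
X_j(v)=\E[X(v)\mid\B_j(v)],\qquad X_j^+(v)=\E[X(v)\mid\C_j],\qquad
h_j(X)=\frac1\mu\,\E\Big[X_j\ln\frac1{X_j}\Big].
\]
We omit the node when it does not matter, and use the conventions $0\ln0=0\ln\frac10=0$ and $0/0=1$.
The number $h_j\ge0$ measures the information that a selected node still needs after $j$ layers. By
concavity it is nonincreasing in $j$. Jensen's inequality, for the probability measure with density
$X_t/\mu$, gives
\begin{equation}\label{eq:jensen}
h_j(X)\le h_t(X)\le\ln\frac{\Pr[X_t>0]}{\mu}\qquad(t\le j).
\end{equation}
Also, for $r\ge1$ the bits $X(u)$ and $X(v)$ depend on disjoint sets of labels outside $\C_{r-1}$. Hence
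\begin{equation}\label{eq:condind}
\E[X(u)X(v)]=\E[X_{r-1}^+(u)X_{r-1}^+(v)].
\end{equation}

The first lemma is standard: a single branch carries at most a $1/\Delta$ share of the information.

\begin{lemma}\label{lem:share}
For $0\le j<r$,
\[
\text{(i)}\quad\E\Big[X_j^+\ln\frac{X_j^+}{X_j}\Big]\le\frac{\mu(h_j-h_{j+1})}{\Delta},
\qquad
\text{(ii)}\quad\E\big[X_j\one\{X_j^+=0\}\big]\le\frac{\mu h_j}{\Delta}.
\]
\end{lemma}

\begin{lemma}\label{lem:corr}
Let $X$ be a rule of radius $r\ge0$ and density $\mu>0$. Partition $\{0,\dots,r-1\}$ into intervals
$J_i$, some of which may be empty. Let $M_i,H_i\ge0$ satisfy $X_j\le M_i$ almost surely and $h_j(X)\le H_i$ for all
$j\in J_i$. Let $\eta_i>0$ satisfy $\eta:=\sum_i\eta_i\le1/2$, and put $\Gamma=\sum_iM_iH_i/\eta_i^2$. Then
\[
\E[X(u)X(v)]\ge(1-\eta)^2\mu^2\Big(1-\frac{16\,\Gamma}{\mu\Delta}\Big).
\]
In particular, if $X$ is independent then its gain is at most $16\,\Gamma$.
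\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}. With a single interval, $M=1$ and $H=\ln(1/\mu)$,
Lemma~\ref{lem:corr} gives the known bound $\mu=O(\log\Delta/\Delta)$. Our improvement comes from the factors $M_i$.

\subsection{Splitting a rule into types}\label{sec:types}

Fix an integer $m\ge0$ and a number $z\ge10\ell_m$. Define
\[
z_m=z,\qquad z_{i}=e^{z_{i+1}/2}\ \ (0\le i<m),\qquad\theta_i=z_i^{-2}\ \ (0\le i\le m),\qquad\theta_{m+1}=1 .
\]
We have $e^{5\ell_{i+1}}\ge e^4\ell_i$, and $e^{x/2}\ge8x$ for $x\ge10$. Downward induction thus gives
$z_i\ge10\ell_i$ and $z_i\ge8^{m-i}z$. Consequently the $\theta_i$ increase, $\theta_0\le1/\Delta$, and
\begin{equation}\label{eq:theta}
\ln\frac1{\theta_i}=z_{i+1},\qquad\theta_{i+1}\ln\frac1{\theta_i}=\frac1{z_{i+1}}\le\frac{8^{i+1-m}}{z}\qquad(0\le i<m).
\end{equation}

Let $X$ be an independent rule of radius $r\ge1$ and gain $k\ge1$. Suppose that the sequence
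$X_0(v),\dots,X_{r-1}(v)$ reaches exactly $p$ of the thresholds $\theta_1,\dots,\theta_m$. For $1\le i\le p$, let
$t_i$ be the first $j$ with $X_j(v)\ge\theta_i$. The \emph{type} of $v$ is $\tau=(t_1,\dots,t_p)$. It is
\emph{full} if $p=m$ and \emph{short} otherwise. Since $0\le t_1\le\dots\le t_p\le r-1$, there are $N_p$ possible
types of length $p$.

Let $X^\tau$ be the rule that keeps the selected nodes of type $\tau$, and let $k_\tau$ be its gain.
For $0\le i\le p$, let $K_i(\tau)$ be the total gain of the types that begin with $t_1,\dots,t_i$. Thus
$k_\tau\le K_i(\tau)\le K_0(\tau)=k$. Put $t_0=0$, $t_{p+1}=r$ and $J_i=\{j:t_i\le j<t_{i+1}\}$. We claim that, for $0\le i\le p$,
\begin{equation}\label{eq:facts}
X^\tau_j\le\theta_{i+1}\quad(j\in J_i),\qquad\qquad\Pr[X^\tau_{t_i}>0]\le\frac{K_i(\tau)}{\Delta\theta_i}.
\end{equation}
For the first claim, note that $X_j^\tau\le X_j$, and that the $\B_j$-event $X_j>\theta_{i+1}$ rules out type
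$\tau$. The second holds for $i=0$ because $k\ge1\ge\Delta\theta_0$. For $i\ge1$, let $A\in\B_{t_i}$ be the event
that the type begins with $t_1,\dots,t_i$. Then $X^\tau_{t_i}=0$ off $A$, and
$K_i(\tau)/\Delta=\E[X_{t_i}\one_A]\ge\theta_i\Pr[A]$.

\begin{lemma}\label{lem:type}
Let $\tau$ have length $p$ and $k_\tau>0$. Put
$\Sigma_\tau=\sum_{i=0}^{p}2^{i-m}\big(1+\ln(K_i(\tau)/k_\tau)\big)$. Then, with absolute implied constants,
\[
k_\tau=O(\ln z+\Sigma_\tau)\ \text{ if }p=m,\qquad\qquad k_\tau=O(4^{p-m}\,\Sigma_\tau/z)\ \text{ if }p<m .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:jensen} and \eqref{eq:facts}, Lemma~\ref{lem:corr} applies to the independent rule $X^\tau$ with
\[
M_i=\theta_{i+1},\qquad H_i=\ln(1/\theta_i)+\ln(K_i(\tau)/k_\tau),\qquad\eta_i=2^{i-p-2}\qquad(0\le i\le p).
\]
By \eqref{eq:theta}, an index $i<m$ contributes at most
$128\cdot4^{p-m}2^{i-m}\big(1+\ln(K_i(\tau)/k_\tau)\big)/z$ to $\Gamma$. The index $i=m$ occurs only for full
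types. Then $K_m(\tau)=k_\tau$, so it contributes $32\ln z$.
\end{proof}

\subsection{The leading constant for fixed $r$}\label{sec:sharp}

Almost all full types cross the last threshold at the last possible time. We show that each of these has
gain at most $1+o(1)$, as if it were produced by a one-round algorithm.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Implied constants in this proof may depend on $r$. Let $L=\log^*\Delta$ be large and take $m=z=L$, which is
allowed since $\ell_L=1$. Then $N_m=(1+o(1))L^{r-1}/(r-1)!$, and there are $O(L^r)$ types in all. Let $X$ be an
independent rule of radius $r$. We may assume that its gain $k$ is at least $1$.

\medskip\noindent\emph{Negligible types.}
The type of largest gain has $k/k_\tau=O(L^r)$, so Lemma~\ref{lem:type} bounds its gain by $O(\ln L)$. Hence
$\ln k=O(\ln L)$. Types with $k_\tau<L^{-2}$ contribute $O(L^{r-2})$ to $k$. All other types have
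$\Sigma_\tau=O(\ln L)$. Among them, the short ones contribute
$\sum_{p<m}N_p\cdot O(4^{p-m}\ln L/L)=o(N_m)$. The full ones with $t_m<r-1$ number $O(L^{r-2})$ and contribute
$O(\ln L)$ each. It remains to prove $k_\tau\le1+o(1)$, uniformly over full types with $t_m=r-1$.

Fix such a type. Then $J_0,\dots,J_{m-1}$ partition $\{0,\dots,r-2\}$, and $J_m=\{r-1\}$. Let $\eps=L^{-1/5}$.
Split $X^\tau$ into the independent rules
\[
Y^{\rm lo}=X^\tau\one\{X^\tau_{r-1}\le\eps\},\qquad Y^{\rm hi}=X^\tau\one\{X^\tau_{r-1}>\eps\}.
\]
Put $y=Y^{\rm hi}_{r-1}=X^\tau_{r-1}\one\{X^\tau_{r-1}>\eps\}$. For $0<s<1$, let $R^s=\one\{y>s\}$. This is a rule of
radius $r-1$, and we denote its gain by $g(s)$.

Let $R$ be $Y^{\rm lo}$ or one of the $R^s$, and suppose that its gain is at least $\eps$. Then
$R_j\le X_j^\tau/\eps$ for $j\le r-1$. By \eqref{eq:jensen} and \eqref{eq:facts}, for $i<m$ and $j\in J_i$ we have
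$R_j\le\theta_{i+1}/\eps$ and $h_j(R)\le\ln(k/(\eps\theta_i))\le2\ln(1/\theta_i)$. The last step uses
$\ln(1/\theta_i)\ge L$. Choose $\eta_i=\eps2^{i-m}$, so that $\sum_{i<m}\eta_i<\eps$. By \eqref{eq:theta}, these
intervals contribute to $\Gamma$ at most
\begin{equation}\label{eq:early}
\sum_{i<m}\frac{2\cdot8^{i+1-m}}{\eps L}\cdot\frac{4^{m-i}}{\eps^2}\le\frac{16}{\eps^3L}=16\eps^2 .
\end{equation}

\medskip\noindent\emph{The low part.}
If $Y^{\rm lo}$ has gain at least $\eps$, add the interval $J_m$ with $M_m=\eps$,
$H_m=\ln(k/(\eps\theta_m))=O(\ln L)$ and $\eta_m=1/4$. Lemma~\ref{lem:corr} bounds the gain by $O(\eps\ln L)$.
In either case the gain of $Y^{\rm lo}$ is $o(1)$.

\medskip\noindent\emph{The high part.}
Let $\delta=258\eps$. For every $s$,
\[
\Delta^2\,\E[R^s(u)R^s(v)]\ge(1-\delta)g(s)^2-\eps^2 .
\]
This is trivial if $g(s)<\eps$, and otherwise follows from Lemma~\ref{lem:corr} and \eqref{eq:early}.
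By \eqref{eq:condind}, almost surely $(Y^{\rm hi})^+_{r-1}$ vanishes at $u$ or at $v$. So
Lemma~\ref{lem:share}(ii) gives $\E\min\{y(u),y(v)\}\le2\,\E[y\ln(1/y)]/\Delta$. Integrating over $s$, we get
\[
(1-\delta)\int_0^1g(s)^2ds-\eps^2\le\Delta^2\,\E\min\{y(u),y(v)\}
\le2\Delta\,\E\Big[y\ln\frac1y\Big]=2\int_0^1g(s)\Big(\ln\frac1s-1\Big)ds .
\]
The gain of $Y^{\rm hi}$ is $\int_0^1g$. Rearranging, and then maximizing the integrand over $g(s)$, gives
\[
2\int_0^1g\le\eps^2+\int_0^1\Big(2g(s)\ln\frac1s-(1-\delta)g(s)^2\Big)ds
\le\eps^2+\frac1{1-\delta}\int_0^1\ln^2\frac1s\,ds=\eps^2+\frac2{1-\delta}.
\]
Thus $k_\tau\le1+o(1)$, and $k\le(1+o(1))N_m$.
\end{proof}

\section{Matching Algorithms at High Girth}\label{sec:alg}

We describe a family of algorithms, one for each binary tree, whose gain is essentially the number of leaves.
We then choose the tree. The choice for unbounded $r$ is in Appendix~\ref{app:alllower}.

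\subsection{Schedules}

Fix a number $b\ge1$. A \emph{schedule} $S$ is a leaf, or $\mathsf{fast}(S_1,S_2)$, or $\mathsf{slow}(S_1,S_2)$,
where $S_1$ and $S_2$ are schedules. It is executed by a set of \emph{active} nodes, with fresh coins, as follows.

\begin{itemize}
\item \textbf{Leaf.} Each active node draws a uniform rank in $\{1,\dots,\Delta\}$. It is selected if its rank is
strictly smaller than those of all its active neighbors.
\item \textbf{Fast.} Each active node privately chooses to be \emph{early}, to be \emph{late}, or to quit. The early
nodes start $S_1$ at once, and in the first round also announce that they are early. Late nodes with an early
neighbor quit. The other late nodes start $S_2$ in the second round.
\item \textbf{Slow.} The nodes choose as above, and the early nodes run $S_1$ to its end. The selected nodes then announce
themselves in one extra round. Late nodes with a neighbor selected by $S_1$ quit. The other late nodes run $S_2$.
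\end{itemize}

By induction, the selected nodes form an independent set in any graph. The \emph{size} $|S|$ is the number of
leaves. The \emph{duration} $T(S)$ is the number of rounds. The \emph{cost} $D(S)$ is the expected number of active
neighbors for which $S$ is designed. They are given by
\[
\begin{array}{lll}
\text{leaf:}&T=1,&D=b,\\
\mathsf{fast}(S_1,S_2)\text{:}&T=\max\{T(S_1),1+T(S_2)\},\quad&D=D(S_1)+e^{2D(S_1)}D(S_2),\\
\mathsf{slow}(S_1,S_2)\text{:}\quad&T=T(S_1)+1+T(S_2),&D=D(S_1)+e^{4|S_1|}D(S_2).
\end{array}
\]

\begin{lemma}\label{lem:schedule}
Let $p=D(S)/\Delta\le1/2$. The probabilities of the private choices can be set so that the following holds.
If the nodes of $T_\Delta$ are active independently with probability $p$, then the probability $P(S)$ that a given
node is selected satisfies
\[
(1-2p)\,\frac b{b+1}\cdot\frac{|S|}\Delta\le P(S)\le\frac{|S|}\Delta .
\]
\end{lemma}

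The proof is in Appendix~\ref{app:alg}. It rests on the fact that the component of a surviving late node is
distributed exactly as in independent percolation. Nodes can activate themselves without communication, so
$\alpha_r(\Delta)\ge P(S)$ whenever $r\ge T(S)$.

\subsection{Nested towers}

The \emph{fast chain} of $S_0,\dots,S_{\nu-1}$ is $\mathsf{fast}(S_0,\mathsf{fast}(S_1,\dots,S_{\nu-1})\dots)$, and is
$S_0$ when $\nu=1$. Its size is $\sum_g|S_g|$ and its duration is $\max_g(g+T(S_g))$. If every $S_g$ has cost at most
$D$, then the chain has cost at most $e^{3\nu D}$. This follows by induction from
$D+e^{2D}e^{3(\nu-1)D}\le e^{3\nu D}$.

\begin{lemma}\label{lem:tower}
Let $m,s\ge0$ and $c\ge1$ be integers, and let $S_*$ be a schedule with $24c\,D(S_*)\le\ell_m$. There is a schedule
with duration at most $T(S_*)+s$, cost at most $2^{-m}\Delta/24$, and size
\[
|S_*|\cdot\#\Big\{(g_1,\dots,g_m)\in\mathbb Z_{\ge0}^m:\ \sum_ig_i\le s,\ \ g_i<c2^i\text{ for all }i\Big\}.
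\]
\end{lemma}
\begin{proof}
Let $S(0,s')=S_*$ for all $s'\ge0$. Let $S(i,s')$ be the fast chain of the schedules $S(i-1,s'-g)$ for
$g=0,1,\dots,\min\{s',c2^i-1\}$. By induction, $S(m,s)$ has the stated duration and size. The cost of $S(i,s')$
is at most $D_i$, where $D_0=D(S_*)$ and $D_{i+1}=\exp(6c2^iD_i)$.

We show that $24c2^iD_i\le\ell_{m-i}$ for $0\le i\le m$. The case $i=0$ is the hypothesis. If the inequality holds for some
$i<m$, put $x=\ell_{m-i}\ge24$. Then $D_{i+1}\le e^{x/4}$ and $24c2^{i+1}\le2x\le e^{x/4}$, so their product is at
most $e^x=\ell_{m-i-1}$. The case $i=m$ is the cost bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Let $L=\log^*\Delta$ and $b=L$, and let $S_*$ be a leaf. Take $c=r$, $s=r-1$, and the largest $m$ with
$\ell_m\ge24rL$. Then $m\le L\le m+1+\log^*(24rL)$, so $m=(1-o(1))L$. The conditions $g_i<c2^i$ are vacuous, so
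Lemma~\ref{lem:tower} gives a schedule with duration at most $r$, cost $o(\Delta)$ and size $N_m$. By
Lemma~\ref{lem:schedule}, its gain is $(1-o(1))N_m=(1-o(1))L^{r-1}/(r-1)!$.
\end{proof}

\section{Discussion}

In a constant number of rounds, the factor $\Delta$ of \cite{BCGS} can be improved by at most a power of
$\log^*\Delta$. Improving it by $\log\Delta$ takes $\Omega(\log\Delta/\log\log\Delta)$ rounds. These limits hold even
without weights and with unbounded messages. At high girth they are attained with small messages.

We do not claim tightness on general graphs, and we do not know whether a constant number of rounds
achieves ratio $o(\Delta)$ there. Theorem~\ref{thm:approx}(b) shows that an asymptotically stronger lower bound on the expected ratio
would have to use short cycles. A second question concerns quantum algorithms. The
$\Omega(\Delta/\log\Delta)$ bound uses only indistinguishability, whereas our proof conditions on the random bits of
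the nodes. We do not know whether quantum algorithms obey the same trade-off.

\appendix

\section{Omitted Proofs}

\subsection{Proofs omitted from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:share}]
Condition on $\B_j(v)$, with $X_j(v)>0$. The labels at distance $j+1$ from $v$ form $\Delta$ independent blocks, one for
each neighbor. The ratio $X_{j+1}/X_j$ is a probability density on their product, and its marginal on the block of
$u$ is $X_j^+/X_j$.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.
Multiply this inequality by $X_j$ and take expectations. By symmetry the $\Delta$ neighbors contribute equally, so
\[
\Delta\,\E\Big[X_j^+\ln\frac{X_j^+}{X_j}\Big]\le\E\Big[X_{j+1}\ln\frac{X_{j+1}}{X_j}\Big]=\mu(h_j-h_{j+1}).
\]

For (ii), let $\pi_w$ be the conditional probability that the marginal density on the block of the neighbor $w$
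vanishes. Almost surely $X(v)=0$ if any of these marginals vanishes. Hence $X_j\le\prod_w(1-\pi_w)$, and so
$\sum_w\pi_w\le\ln(1/X_j)$. Again multiply by $X_j$, take expectations and use symmetry.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Write $x_j=X_j(v)$, $x_j^+=X_j^+(v)$, $y_j=X_j(u)$, $y_j^+=X_j^+(u)$ and $x_{-1}^+=y_{-1}^+=\mu$. Let $\C_{-1}$ be
trivial. Define
\[
U_j=\prod_{l=0}^j\frac{x_l}{x_{l-1}^+},\qquad Z_j=\prod_{l=0}^j\frac{x_l^+}{x_l},\qquad
V_j=\prod_{l=0}^j\frac{y_l}{y_{l-1}^+},\qquad W_j=\prod_{l=0}^j\frac{y_l^+}{y_l},
\]
with empty products equal to $1$. Thus $U$ records the effect on $v$ of the labels on its own side of the edge $uv$, and $Z$
records the effect of the other side. The sequence $\mu,x_0,x_0^+,x_1,\dots$ is a nonnegative martingale, so it stays
at zero once it gets there. The products therefore telescope:
\[
x_j=\mu U_jZ_{j-1},\qquad x_j^+=\mu U_jZ_j,\qquad y_j=\mu V_jW_{j-1}.
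\]

\medskip\noindent\emph{A change of measure.}
Given $\C_{j-1}$, the ratio $x_j/x_{j-1}^+$ depends only on new labels on the side of $v$, and $y_j/y_{j-1}^+$ only on
new labels on the side of $u$. Each has conditional mean $1$. So $U_j$ and $U_jV_j$ are $(\C_j)$-martingales of mean $1$.
Let $Q$ be the probability measure with density $U_rV_r$. Then
\[
\E[X(u)X(v)]=\E[x_ry_r]=\mu^2\,\E_Q[Z_{r-1}W_{r-1}].
\]
For $j$ in the interval $J_i$ with first element $a$, put $\xi_j=\prod_{l=a}^jx_l^+/x_l$. Call $j$ \emph{bad for $v$} if
$\xi_j<1-\eta_i$. Define \emph{bad for $u$} symmetrically. If no time up to $j$ is bad for either node, then
$Z_j,W_j\ge\prod_i(1-\eta_i)\ge1-\eta\ge1/2$. It therefore suffices to prove
\begin{equation}\label{eq:bad}
Q[\text{some time is bad}]\le\frac{16\,\Gamma}{\mu\Delta}.
\end{equation}

\medskip\noindent\emph{A submartingale.}
Fix a nonempty interval $J_i=\{a,\dots,a'\}$. Let $\psi(t)=t\ln t-t+1$. Then $\psi\ge0$, and $\psi(t)\ge(1-t)^2/2$ on
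$[0,1]$. For a number $t\ge0$ and a random variable $\beta\ge0$ of mean $1$, expanding gives
$\E\psi(t\beta)=\psi(t)+t\,\E[\beta\ln\beta]$, and $\E[\beta\ln\beta]\ge0$.

Put $\Psi_j=Z_{a-1}U_j\,\psi(\xi_j)$ for $j\in J_i$, and $\Psi_{a-1}=0$. Condition first on $\B_j(v)$, which determines
$U_j$, and use the identity with $\beta=x_j^+/x_j$. Then condition on $\C_{j-1}$. This gives
\[
\E[\Psi_j\mid\C_{j-1}]=\Psi_{j-1}+\frac1\mu\,\E\Big[x_j^+\ln\frac{x_j^+}{x_j}\ \Big|\ \C_{j-1}\Big]\ \ge\ \Psi_{j-1}.
\]
So $\Psi$ is a nonnegative submartingale. By Lemma~\ref{lem:share}(i),
$\E\Psi_{a'}\le(h_a-h_{a'+1})/\Delta\le H_i/\Delta$.

\medskip\noindent\emph{The first bad time.}
For $j\in J_i$, let $A_j\in\C_j$ be the event that $j$ is bad for $v$ and no earlier time is bad for either node. On $A_j$,
\[
V_j=\frac{y_j}{\mu W_{j-1}}\le\frac{2M_i}\mu,\qquad Z_{a-1}\ge\frac12,\qquad\psi(\xi_j)\ge\frac{\eta_i^2}2,
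\]
and hence $U_jV_j\le8M_i\Psi_j/(\mu\eta_i^2)$. The events $A_j$ are disjoint, so
\[
\sum_{j\in J_i}Q[A_j]=\sum_{j\in J_i}\E[U_jV_j\one_{A_j}]
\le\frac{8M_i}{\mu\eta_i^2}\sum_{j\in J_i}\E[\Psi_{a'}\one_{A_j}]\le\frac{8M_iH_i}{\mu\Delta\,\eta_i^2}.
\]
Summing over $i$ and adding the symmetric bound for $u$ proves \eqref{eq:bad}.
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
We use induction on $S$. At a leaf, an active node with $d$ active neighbors is selected with probability
$\frac1\Delta\sum_{i=0}^{\Delta-1}(i/\Delta)^d$, which lies between $\frac1{d+1}-\frac1\Delta$ and $\frac1{d+1}$.
Here $d$ is binomial with parameters $\Delta$ and $p=b/\Delta$. So $P(S)\le(1-(1-p)^{\Delta+1})/(\Delta+1)\le1/\Delta$.
By Jensen's inequality, $P(S)\ge p\big(\frac1{b+1}-\frac1\Delta\big)\ge(1-2p)\frac{b}{(b+1)\Delta}$.

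Now let $S$ have parts $S_1$ and $S_2$, and put $p_i=D(S_i)/\Delta$. An active node becomes early with probability
$p_1/p$ and late with probability $q/p$, where $q$ is chosen below. Nodes are then early independently with
probability $p_1$, so $S_1$ selects a given node with probability $P(S_1)$.

Root the tree at $v$. In the fast case, call a non-root node $w$ a \emph{blocker} if it is early. In the slow case, call it
a blocker if it is early and is selected when $S_1$ is run on the early nodes of the subtree of $w$. This event depends
only on that subtree. If the parent of $w$ is late, then $w$ makes it quit exactly when $w$ is a blocker.

Let $a\le p_1\le1/2$ be the probability of being a blocker. In the fast case $a\Delta=D(S_1)$. In the slow case,
$a(1-p_1)$ is the probability that $S_1$ selects $w$ and the parent of $w$ is not early. It is at most $P(S_1)$, so
$a\Delta\le2|S_1|$. Set
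\[
q=p_2(1-a)^{-(\Delta-2)}\le p_2e^{2a\Delta}.
\]
The definition of the cost gives $p_1+q\le p$, so the choice probabilities are valid.

Call a node \emph{open} if it is late and none of its children is a blocker. The root starts $S_2$ exactly when it is
open, which has probability $q(1-a)^\Delta=(1-a)^2p_2$. A child of a node that starts $S_2$ also starts $S_2$ exactly when
it is open. Given that a node is open, the subtrees of its children are independent, each conditioned on its top node
not being a blocker. An open node is never a blocker. So each child is open independently with probability
$q(1-a)^{\Delta-1}/(1-a)=p_2$, and the same description then applies to each open child.

Hence, given that the root starts $S_2$, its component among the nodes that start $S_2$ is distributed as the component of an
active root when nodes are active independently with probability $p_2$. The output of $S_2$ at the root depends only on this
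component and on fresh coins. Therefore
\[
P(S)=P(S_1)+(1-a)^2p_2\cdot\frac{P(S_2)}{p_2}=P(S_1)+(1-a)^2P(S_2).
\]
Both bounds follow, since $(1-a)^2(1-2p_2)\ge1-2p_1-2p_2\ge1-2p$.
\end{proof}

\subsection{From the tree to finite graphs}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
(a) Choose the ports uniformly at random, and the identifiers independently and uniformly from $[n^3]$. A node that sees
two equal identifiers outputs $0$. The algorithm now succeeds with probability at least $\frac12(1-\frac1n)>1/e$.
Running it on $T_\Delta$, with the same value of $n$, defines a rule $X$ of radius $r$. Let $\mu$ be its density and let
$\gamma=\E[X(u)X(v)]$. By the girth condition, each node of $G$ is selected with probability $\mu$, and both ends of an edge
are selected with probability $\gamma$.

Greedily pick at least $n/\Delta^{2r+3}$ nodes of $G$ at pairwise distance more than $2r+2$, and one edge at each. Conflicts on
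these edges are independent. So $(1-\gamma)^{n/\Delta^{2r+3}}\ge1/e$, and $\gamma\le\Delta^{2r+3}/n\le\Delta^{-15}$.

We remove the conflicts on $T_\Delta$ without increasing the radius. A selected node $v$ withdraws if
$X_{r-1}^+(v)\le X_{r-1}^+(u)$ for some edge $uv$, where both quantities refer to that edge. They are $\B_r(v)$-measurable, so
the result is an independent rule of radius $r$. By \eqref{eq:condind}, the density lost is at most
\[
\Delta\,\E\big[X_{r-1}^+(v)\one\{X_{r-1}^+(v)\le X_{r-1}^+(u)\}\big]
\le\Delta\,\E\sqrt{X_{r-1}^+(v)X_{r-1}^+(u)}\le\Delta\sqrt\gamma\le\Delta^{-6}.
\]
Thus $\mu\le\alpha_r(\Delta)+\Delta^{-6}$.

Outputs at distance more than $2r$ are independent, so the size of the output on $G$ has variance at most $n\Delta^{2r+1}$.
By Chebyshev's inequality, it exceeds $(\mu+\Delta^{-3})n$ with probability at most $\Delta^{2r+7}/n<1/e$. Hence some successful
run has size at most $(\alpha_r(\Delta)+\Delta^{-2})n$. The optimum is $n/2$, which gives the bound on $\rho$.

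(b) Use the schedule of Appendix~\ref{app:alllower} or, for fixed $r$, that of Section~\ref{sec:alg}. A node of degree less than
$\Delta$ attaches a virtual $(\Delta-1)$-ary tree of depth $r$ in place of each missing neighbor, and simulates it privately.
(Local computation is not restricted in either model.) Every real node then has the same radius-$r$ view as in $T_\Delta$, so it is selected
with probability $P(S)$.

In each round, a node need only broadcast its rank, whether it has been selected, and the deepest subschedule in which it has
been active. The last item identifies all subschedules in which it has been active. Since $|S|\le D(S)\le\Delta$, this takes
$O(\log\Delta)$ bits.
\end{proof}

\section{The Trade-off for Any Number of Rounds}

Here we prove Theorem~\ref{thm:all}. All implied constants are absolute.

\subsection{The upper bound on the density}\label{app:allupper}

Let $m$ attain the minimum in $F(r,\Delta)$ and let $z=10\ell_m$, so that $\ln z=O(\ell_{m+1})$. Let $X$ be an independent
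rule of radius $r$ and gain $k\ge1$. If $m=0$, there is a single type, and Lemma~\ref{lem:type} gives $k=O(\ell_1)$.
So assume $m\ge1$, and put $q=N_m/N_{m-1}=1+(r-1)/m$. Minimality gives $N_m\ell_{m+1}\le N_{m-1}\ell_m$. Hence $q\le\ell_m$ and
\begin{equation}\label{eq:q}
\ln q\le\ell_{m+1}.
\end{equation}

\paragraph{Charging to full types.} For each of the $N_m$ full types $\tau$, let
\[
\Phi(\tau)=\ln z+\sum_{i=0}^{m-1}2^{i-m}\ln(1+K_i(\tau))\ \ge\ 1 .
\]
If a type $\sigma$ of length $p\le m$ is a prefix of $\tau$, then $k_\sigma=O(2^{p-m}\Phi(\tau))$. This is trivial if
$k_\sigma\le2^{p-m}$. Otherwise it follows from Lemma~\ref{lem:type}, because
$\ln(K_i(\sigma)/k_\sigma)\le\ln(1+K_i(\tau))+m-p$ for $i\le p$, and the left side is $0$ when $i=p=m$.
Every type is a prefix of some full type, and a full type has one prefix of each length. Therefore
\begin{equation}\label{eq:kappa}
\kappa:=k/N_m=O(\E_\tau\Phi(\tau)),
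\end{equation}
where $\tau$ is uniform among the full types.

\paragraph{Averaging.} Let $\nu_i(\tau)\le(r-t_i)^{m-i}$ be the number of full types that share their first $i$ entries with
$\tau$. Summing over prefixes gives $\E_\tau[K_i/\nu_i]\le\kappa$. The $m+1$ gaps $t_1,\ t_2-t_1,\ \dots,\ r-1-t_m$ are
exchangeable, so
\[
\E_\tau[r-t_i]=1+(r-1)\frac{m+1-i}{m+1}\le(m+1-i)\,q .
\]
Since $1+K_i\le\nu_i(1+K_i/\nu_i)$, Jensen's inequality gives
\[
\E_\tau\ln(1+K_i)\le(m-i)\ln\big((m+1-i)q\big)+\ln(1+\kappa).
\]
Multiply by $2^{i-m}$ and sum over $i$. With \eqref{eq:q} and \eqref{eq:kappa}, we get $\kappa=O(\ell_{m+1}+\ln(1+\kappa))$.
Hence $\kappa=O(\ell_{m+1})$, that is, $k=O(F(r,\Delta))$. \qed

\subsection{The lower bound on the density}\label{app:alllower}

Take $b=1$. By Lemma~\ref{lem:schedule}, it suffices to find a schedule with duration at most $r$, cost at most $\Delta/24$
and size $\Omega(F(r,\Delta))$. We apply Lemma~\ref{lem:tower} to the following base schedule.

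\begin{lemma}\label{lem:base}
Let $w\ge1$ be an integer and let $1\le\Lambda\le(96w)^2$. There is a schedule with duration at most $w$, cost at most
$e^{\Lambda/2}$ and size $\Omega(\min\{\Lambda,\,w\max\{1,\ln\Lambda\}\})$.
\end{lemma}
\begin{proof}
If $\Lambda$ is below a large absolute constant, take a leaf. Otherwise let $\lambda=\lfloor(\ln\Lambda)/6\rfloor$. The fast
chain of $\lambda$ leaves has duration $\lambda$ and cost at most $e^{3\lambda}\le\sqrt\Lambda$. Let $S$ be the fast chain of
$\lambda$ copies of it. Then $|S|=\lambda^2$, $T(S)=2\lambda-1$ and $D(S)\le e^{3\lambda\sqrt\Lambda}$. Put
\[
\nu=\Big\lfloor\min\Big\{\frac w{2\lambda},\ \frac\Lambda{16\lambda^2}\Big\}\Big\rfloor .
\]
We have $\nu\ge1$, since $w\ge\sqrt\Lambda/96$ and $\Lambda$ is large. Take
$\mathsf{slow}(S,\mathsf{slow}(S,\dots,S)\dots)$ with $\nu$ copies of $S$. Its duration is at most $2\lambda\nu\le w$. Its size is
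$\nu\lambda^2=\Omega(\min\{w\lambda,\Lambda\})$. Its cost is at most
$\nu D(S)e^{4\nu\lambda^2}\le\Lambda e^{3\lambda\sqrt\Lambda+\Lambda/4}\le e^{\Lambda/2}$.
\end{proof}

We may assume that $\Delta$ is large, because $F\le\ell_1$ and a single leaf has gain $\Omega(1)$ for every $\Delta\ge3$. We may also
assume $r\le\lceil\ell_1\rceil$, because $F(r,\Delta)=\ell_1$ for all $r\ge\ell_1$. Put
$w_m=1+\lfloor(r-1)/(2m+2)\rfloor$, and let $m$ be the largest index with $\ell_m\ge(96w_m)^2$. It exists, since $m=0$ qualifies
and $\ell_m=1$ for large $m$.

Write $w=w_m$ and $\Lambda=\ell_{m+1}=\ln\ell_m$. By maximality, $\Lambda<(96w_{m+1})^2\le(96w)^2$. So Lemma~\ref{lem:base} gives a
schedule $S_*$ with
\[
T(S_*)\le w,\qquad D(S_*)\le\sqrt{\ell_m}\le\frac{\ell_m}{96w},\qquad|S_*|=\Omega(\min\{\ell_{m+1},\,w\ell_{m+2}\}).
\]
Apply Lemma~\ref{lem:tower} with $s=r-w$ and $c=4w$. The result has duration at most $r$ and cost at most $\Delta/24$.

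It remains to bound the size. Choose $g$ uniformly among the $\binom{s+m}m$ vectors in $\mathbb Z_{\ge0}^m$ with sum at most $s$.
Each coordinate has mean $s/(m+1)\le c/2$. By Markov's inequality, $\Pr[g_i\ge c2^i]\le2^{-i-1}$, so at least half of the vectors
satisfy $g_i<c2^i$ for all $i$. Moreover,
\[
\frac1{N_m}\binom{s+m}m=\prod_{i=1}^m\Big(1-\frac{w-1}{r-1+i}\Big)\ge1-\frac{m(w-1)}r\ge\frac12 .
\]
Finally, $N_{m+1}/N_m=1+(r-1)/(m+1)\le3w$. The size is therefore at least
\[
\tfrac14N_m|S_*|=\Omega\big(\min\{N_m\ell_{m+1},\,N_{m+1}\ell_{m+2}\}\big)=\Omega(F(r,\Delta)).
\]
This completes the proof of Theorem~\ref{thm:all}. \qed

\end{document}
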